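\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A Third-Order Newton Method with an Optimal Basin of Attraction and a Tight Separation from Second-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far from a nondegenerate local minimizer a third-order Newton method can start, and what it costs to cover the same distance without third derivatives. Let $f:\R^n\to\R$ have an $L$-Lipschitz third derivative, and let $x^*$ be a stationary point with $\nabla^2f(x^*)\succeq\mu I$. No convexity is assumed elsewhere. We give a method that solves one semidefinite program per iteration and converges cubically to $x^*$ from any known distance $r<\sqrt{3\mu/L}$. This radius, including its constant, is optimal among methods of all orders. Neither the radius nor the rate depends on $n$ or on the size $M$ of the third derivative, whereas Newton's radius is $2\mu/(3M)$.

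Between these two radii, halving the distance to $x^*$ takes $O(1)$ third-order evaluations. We prove that it takes $\Theta(\min\{n,(Mr/\mu)^2\})$ evaluations for deterministic second-order methods, and $\Theta((Mr/\mu)^2)$ for randomized ones when the dimension is unrestricted. The hard instances are cubic polynomials that the ALMTON method of Cai, Zhu, Cartis and Zardini solves in one iteration. For a global minimizer, the gap is at most logarithmic on a fixed fraction of the optimal radius.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about locating a local minimizer $x^*$ of the smooth, possibly nonconvex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x)
\end{equation}
from a rough approximation $x_0$. The task arises whenever a minimizer is followed along a change of parameters. A method for it is judged by its rate of convergence and by its basin of attraction.

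For Newton's method both are classical. If $\nabla^2f(x^*)\succeq\mu I$ and $\|\nabla^3f\|\le M$, the method converges quadratically from any distance below $2\mu/(3M)$, and this radius is sharp \cite{tw79}. Traub and Wo\'zniakowski also studied optimal radii for higher-order interpolatory iterations on equations \cite{tw80}.

Larger basins are a main motivation for \emph{third-order Newton methods}. Ahmadi and Zhang \cite{az} showed that local minimizers of cubic polynomials can be found by semidefinite programming (SDP). The unregularized third-order Newton method (UTON) \cite{sz} moves to the local minimizer of the cubic Taylor model. Wider basins have been observed for UTON and for the convexified method of \cite{acz}. Cai, Zhu, Cartis and Zardini \cite{cai} globalized UTON by Levenberg--Marquardt (LM) regularization, and studied the basins of their method, ALMTON, numerically.

The available theory does not account for these observations. The local results in \cite{sz,acz,cai,welzel} apply where $f$ is strongly convex, and that region can have radius of order $\mu/M$. The analysis in \cite{dn} and the explicit univariate estimates in \cite{tvdk} also assume convexity.

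It is not even clear that third derivatives are needed. Adaptive regularization of order three (AR3) has a better worst-case bound than its second-order counterpart \cite{birgin,carmon}, but under a stronger smoothness assumption. Under equal assumptions, Nesterov \cite{nesterov} showed that second-order methods attain third-order rates on convex problems; see \cite{hz} for Newton-type methods that exploit the same smoothness without convexity. In the two-dimensional experiments of \cite{cai}, a second-order method is at least as reliable as ALMTON, and the authors refrain from attributing their iteration counts to third-order information.

We therefore ask two questions. How large a basin can third-order information guarantee? How many second-order evaluations does it take to replace that information?

\subsection{Contributions and organization}
Let $\nabla^3f$ be $L$-Lipschitz. Our first contribution is the Enclosure Third-Order Newton method (ETON). Given $\mu$, $L$ and a bound $r$ on $\|x_0-x^*\|$, it converges cubically to $x^*$ whenever
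\[
r<r_*:=\sqrt{3\mu/L}.
\]
Each iteration solves one SDP with $O(n^2)$ variables and blocks of order at most $n+1$, as in ALMTON. No method of any order can guarantee convergence to $x^*$ from distance $r_*$. We also show that a parameter-free extension of UTON has radius at least $\sqrt{6\mu/(5L)}$. Table~\ref{tab:radii} compares these radii. As $\mu\to0$, the optimal one is of order $\mu^{1/2}$ and Newton's is of order $\mu$.

Our second contribution is a tight separation between second- and third-order information on one function class. Let $\kappa=Mr/\mu\ge1$, with $r/r_*$ bounded away from $1$. ETON halves the distance bound in $O(1)$ evaluations. Deterministic second-order methods need $\Theta(\min\{n,\kappa^2\})$ evaluations. For large $\kappa$, they can do no better, up to a constant, than to build the whole third derivative by finite differences. Randomized methods need $\Theta(\kappa^2)$ evaluations in unrestricted dimension. To our knowledge, no unbounded separation between the two oracles under equal smoothness assumptions was known for computing a minimizer.

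\begin{table}[ht]
\centering
\caption{Worst-case radius of convergence to $x^*$ when $M^2>4L\mu>0$.}\label{tab:radii}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Radius & Reference\\
\midrule
Newton & $\Theta(\mu/M)$ & \cite{tw79}\\
Any monotone method (AR3, ALMTON) & $O(\mu/M)$ & Remark~\ref{rem:others}\\
UTON & $O\big((\mu^2/(LM))^{1/3}\big)$ & Remark~\ref{rem:others}\\
Parameter-free extension of UTON & at least $\sqrt{6\mu/(5L)}$ & Theorem~\ref{thm:free}\\
ETON & $\sqrt{3\mu/L}$ & Theorem~\ref{thm:eton}\\
Any method of any order & at most $\sqrt{3\mu/L}$ & Theorem~\ref{thm:optimal}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes notation and proves the two inequalities behind the upper bounds. Section~\ref{sec:eton} describes ETON, and Section~\ref{sec:rate} analyzes it. Section~\ref{sec:second} treats second-order methods, and Section~\ref{sec:conclusion} concludes.

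\section{Preliminaries and Notation}\label{sec:prelim}
\paragraph{Norms and tensor notation.}
Vectors carry the Euclidean norm, and matrices and tensors the induced operator norm. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $B(x,r)$ for a closed ball. For a symmetric third-order tensor $T$, the contraction $T[s]$ is a matrix and $T[s,s]$ is a vector. For a symmetric matrix $X$, the vector $T[X]$ is defined by $s^\top T[X]=\langle T[s],X\rangle$. We use Banach's theorem \cite{banach}: the operator norm of a symmetric tensor of order $j$ on a Euclidean space is the maximum of $|T[v]^j|$ over unit vectors $v$.

\paragraph{Taylor models.}
At a point $x$, put $g=\nabla f(x)$, $H=\nabla^2f(x)$, $T=\nabla^3f(x)$, and
\[
\Phi(s)=g^\top s+\tfrac12H[s]^2+\tfrac16T[s]^3.
\]
Define $K(y,z):=2\nabla\Phi(z)^\top(y-z)+\nabla^2\Phi(z)[y-z]^2$. A point $z$ satisfies the second-order necessary conditions for $\Phi$ exactly when $K(\cdot,z)\ge0$. Expanding gives
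\begin{equation}\label{eq:K}
K(y,z)=2g^\top(y-z)+H[y]^2-H[z]^2+T[y,y,z]-T[y,z,z]=-K(z,y).
\end{equation}
In particular, $K$ is quadratic in each argument. This permits the lifting $X=zz^\top$ used in \cite{az,cai}.

\paragraph{Methods and evaluations.}
An \emph{evaluation of order $p$} returns $f(x),\dots,\nabla^pf(x)$ exactly. A \emph{method of order $p$} is any measurable rule that chooses evaluation points adaptively and then outputs a point $\hat x$. It knows $n$, $x_0$ and the constants below, and its computation is unrestricted.

\subsection{Standing assumptions and basic bounds}
For $\mu>0$, call $x^*$ a \emph{$\mu$-minimizer} if $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq\mu I$.

\begin{assumption}\label{ass:1}
The function $f$ is in $\mathcal C^3(\R^n)$, satisfies $\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|$ for all $x,y$, and has a $\mu$-minimizer $x^*\in B(x_0,r)$.
\end{assumption}

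\begin{assumption}\label{ass:2}
$\|\nabla^3f\|\le M$ on $B(x_0,3r)$.
\end{assumption}

Assumption~\ref{ass:2} is needed only for second-order methods. We write
\[
\theta:=\frac{Lr^2}{3\mu},\qquad\kappa:=\frac{Mr}{\mu},
\]
so that $r<r_*$ means $\theta<1$.

\begin{lemma}[Model inequalities at a minimizer]\label{lem:basic}
Let $\nabla^3f$ be $L$-Lipschitz, let $x+z$ be a $\mu$-minimizer, and let $\sigma\ge L\|z\|^2/6$. Then
\begin{align}
H+T[z]&\succeq(\mu-3\sigma)I,\label{eq:curv}\\
K(y,z)&\ge(\mu-\sigma)\|y-z\|^2-2\sigma\|y-z\|\,\|y\|\qquad\text{for all }y\in\R^n.\label{eq:kernel}
\end{align}
\end{lemma}
\begin{proof}
The derivative of $t\mapsto\nabla^2f(x+tz)$ is $6\sigma$-Lipschitz. Its second derivative $A(t)$ therefore exists almost everywhere, with $\|A(t)\|\le6\sigma$. Taylor's formula gives
\[
\nabla^2f(x+z)=\nabla^2\Phi(z)+\int_0^1(1-t)A(t)\,dt,\qquad
0=\nabla\Phi(z)+\frac12\int_0^1(1-t)^2A(t)z\,dt.
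\]
The first identity gives \eqref{eq:curv}. Put $w=y-z$. Since $w+(1-t)z=tw+(1-t)y$, the two identities give
\[
K(y,z)=\nabla^2f(x+z)[w]^2-\int_0^1(1-t)\,A(t)[w,\,tw+(1-t)y]\,dt.
\]
Now use $\int_0^1t(1-t)\,dt=1/6$ and $\int_0^1(1-t)^2dt=1/3$.
\end{proof}

\section{ETON}\label{sec:eton}
ETON maintains a ball that contains $x^*$. At each iteration it replaces that ball by a smaller one, which encloses all candidates allowed by Lemma~\ref{lem:basic}.

\subsection*{The SDP subproblem}
Let $B(x,r)$ be the current ball, with $Lr^2<3\mu$. Set
\begin{equation}\label{eq:params}
\sigma:=Lr^2/6,\qquad\delta:=\mu-2\sigma>0.
\end{equation}
The subproblem, in a vector $s$ and a symmetric matrix $X$, is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max_{s,X}\quad&\Tr X-\|s\|^2\\
\text{s.t.}\quad&
\begin{bmatrix}
H+T[s]+(\sigma^2/\delta-\sigma)I & g-\frac12T[X]+\sigma s\\[2pt]
(g-\frac12T[X]+\sigma s)^\top & -2g^\top s-\langle H+\sigma I,X\rangle
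\end{bmatrix}\succeq0,\\
&H+T[s]+\sigma I\succeq\delta I,\qquad
\begin{bmatrix}X&s\\s^\top&1\end{bmatrix}\succeq0,\qquad\Tr X\le r^2.
\end{aligned}
\end{equation}
The feasible set is convex and compact. One further block of order $n+1$ makes the objective linear. The objective is that of the relaxed Chebyshev center of Eldar, Beck and Teboulle \cite{ebt}.

\begin{algorithm}[ht]
\caption{Enclosure Third-Order Newton method (ETON)}\label{alg:eton}
\begin{algorithmic}[1]
\STATE \textbf{Step 0: Initialization.} Given $x_0$, $\mu$, $L$ and $r$ with $Lr^2<3\mu$, set $r_0:=r$ and $k:=0$.
\STATE \textbf{Step 1: Termination.} If $r_k\le\epsilon$, return $x_k$.
\STATE \textbf{Step 2: Step calculation.} Evaluate $g,H,T$ at $x_k$ and solve \eqref{eq:sdp} for the ball $B(x_k,r_k)$. If it is infeasible, report that $B(x_0,r)$ contains no $\mu$-minimizer and stop. Otherwise let $(s_k,X_k)$ be a solution.
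\STATE \textbf{Step 3: Update.} Set $x_{k+1}:=x_k+s_k$ and $r_{k+1}:=(\Tr X_k-\|s_k\|^2)^{1/2}$. Increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to ALMTON]
The second constraint in \eqref{eq:sdp} is a curvature floor for the LM-regularized cubic $\Phi(s)+\frac\sigma2\|s\|^2$. ALMTON imposes its floor at the base point, whereas ETON imposes it at the trial point. ETON has no descent test.
\end{remark}

\subsection*{Enclosure and contraction}
\begin{proposition}[Enclosure]\label{prop:enclose}
Suppose that $\|z\|\le r$ and that $z$ satisfies \eqref{eq:curv}--\eqref{eq:kernel}. Then \eqref{eq:sdp} is feasible, and every solution $(s,X)$ satisfies $\|z-s\|^2\le\Tr X-\|s\|^2$.
\end{proposition}
\begin{proof}
We first show that $(z,zz^\top)$ is feasible. Since $2\sigma\|y-z\|\|y\|\le\delta\|y-z\|^2+(\sigma^2/\delta)\|y\|^2$ and $\mu-\sigma-\delta=\sigma$, inequality \eqref{eq:kernel} gives
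\[
K(y,z)-\sigma\|y-z\|^2+(\sigma^2/\delta)\|y\|^2\ge0\qquad\text{for all }y.
\]
By \eqref{eq:K}, the left side is the quadratic form of the first matrix in \eqref{eq:sdp}, evaluated at $(y,1)$. Hence that matrix is positive semidefinite. The second constraint is \eqref{eq:curv}, and the last two are immediate.

At a solution $(s,X)$, the derivative of the objective in the direction of $(z,zz^\top)$ is nonpositive:
\[
\|z\|^2-\Tr X-2s^\top(z-s)\le0.
\]
This is the claimed inequality.
\end{proof}

\begin{proposition}[Contraction]\label{prop:contract}
Every feasible point of \eqref{eq:sdp} satisfies
\[
\Tr X-\|s\|^2\le\frac{\sigma^2}{\sigma^2+\delta^2}\,r^2.
\]
\end{proposition}
\begin{proof}
Let $\Sigma=X-ss^\top\succeq0$. Evaluate the quadratic form of the first matrix in \eqref{eq:sdp} at $(s,1)$. The terms containing $g$ cancel, which leaves
\[
0\le\frac{\sigma^2}{\delta}\|s\|^2-\langle H+T[s]+\sigma I,\Sigma\rangle\le\frac{\sigma^2}{\delta}\|s\|^2-\delta\Tr\Sigma.
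\]
Since $\|s\|^2\le r^2-\Tr\Sigma$, we obtain $(\sigma^2+\delta^2)\Tr\Sigma\le\sigma^2r^2$.
\end{proof}

\section{Convergence Rate and Optimality of ETON}\label{sec:rate}
\begin{theorem}[Convergence on the full ball]\label{thm:eton}
Let Assumption~\ref{ass:1} hold with $\theta<1$, and put $\theta_k=Lr_k^2/(3\mu)$. Then every subproblem of ETON is feasible, $\|x_k-x^*\|\le r_k$, and
\begin{equation}\label{eq:rate}
r_{k+1}\le\frac{\theta_k\,r_k}{\sqrt{\theta_k^2+4(1-\theta_k)^2}}\le\frac{L\,r_k^3}{6\mu(1-\theta_k)}.
\end{equation}
For $0<\epsilon\le r/2$, ETON stops after at most
\[
\frac2{1-\theta}+\log_3\log_2\frac r\epsilon+2
\]
evaluations of order three.
\end{theorem}
\begin{proof}
At iteration $k$ we have $\sigma=\theta_k\mu/2$ and $\delta=(1-\theta_k)\mu$. Feasibility, the enclosure and \eqref{eq:rate} follow by induction from Lemma~\ref{lem:basic} and Propositions~\ref{prop:enclose} and~\ref{prop:contract}. The induction continues because $r_{k+1}\le r_k$.

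If $L=0$, then $r_1=0$. Otherwise, as long as $r_k>0$, put $u_k=1/\theta_k-1$. By \eqref{eq:rate}, $1+u_{k+1}\ge(1+u_k)(1+4u_k^2)$, so $u_{k+1}\ge u_k+4u_k^2$. While $u_k\le1$, this gives
\[
\frac1{u_k}-\frac1{u_{k+1}}\ge\frac4{1+4u_k}\ge\frac45.
\]
As $1/u_0=\theta/(1-\theta)$, either ETON has stopped or $\theta_{k_0}<1/2$ by some index $k_0\le2/(1-\theta)$. From then on, $r_{k+1}\le\theta_kr_k$ and $\theta_{k+1}\le\theta_k^3$. Hence $r_{k_0+j+1}\le2^{-3^j}r$, which proves the count.
\end{proof}

In particular, $x^*$ is the only $\mu$-minimizer in $B(x_0,r)$ when $\theta<1$. Uniqueness fails at $\theta=1$, and a constant factor further out the search becomes exponentially hard.

\begin{theorem}[Optimality of the radius]\label{thm:optimal}
Let $L,\mu>0$ and $n\ge1$.
\begin{enumerate}
\item[(a)] Some $f$ with $L$-Lipschitz third derivative has two $\mu$-minimizers at distance $r_*$ from $x_0$. Hence no method can guarantee convergence to every $\mu$-minimizer within distance $r_*$.
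\item[(b)] Let $r\ge8r_*$. Suppose that a randomized method of any order achieves $\|\hat x-x^*\|\le r/2$ with probability at least $1/2$ under Assumption~\ref{ass:1}, whenever $x^*$ is the only $\mu$-minimizer. Then it needs at least $2^{n-1}-1$ evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $x_0=0$. For (a), write $x=(t,w)\in\R\times\R^{n-1}$ and let
\[
f(t,w)=\frac L{24}t^4-\frac\mu4t^2+\frac\mu2\|w\|^2.
\]
At $(\pm r_*,0)$ the gradient vanishes and the Hessian is $\mu I$.

For (b), let $R=4r_*\le r/2$ and
\[
f_z(x)=-\frac{\mu R^2}{8}\Big(1-\frac{\|x-z\|^2}{R^2}\Big)_+^4.
\]
This function is $\mathcal C^3$, and $z$ is its only $\mu$-minimizer. For $t^2\le c\le1$, the fourth derivative of $(c-t^2)^4$ is $144c^2-1440ct^2+1680t^4$, which is at most $384$ in absolute value. By Banach's theorem, $\nabla^3f_z$ is Lipschitz with constant $48\mu/R^2=L$.

Draw $z$ uniformly from $B(0,r)$, and run the method for $m$ evaluations on the zero function. With the same random seed, the method can succeed on $f_z$ only if $z$ is within $r/2$ of one of these $m$ points or of the output. This has probability at most $(m+1)2^{-n}$.
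\end{proof}

\subsection{A parameter-free variant}
Most of the optimal radius can be obtained without knowing any constants. Consider the step
\begin{equation}\label{eq:free}
x^+=x+s,\qquad s\in\arg\min\{\Phi(s):\nabla^2\Phi(s)\succeq0\}.
\end{equation}
This convex problem was studied in \cite{az}, and Zhang \cite{zhang} solves it by an interior point method for use in third-order Newton iterations. It is affine invariant, and it returns the UTON step whenever $\Phi$ has a strict local minimizer.

\begin{theorem}[Basin of the parameter-free step]\label{thm:free}
Let $\nabla^3f$ be $L$-Lipschitz, let $x^*$ be a $\mu$-minimizer, and let $\rho=\|x-x^*\|$ satisfy $5L\rho^2<6\mu$. Then \eqref{eq:free} has a solution, and every solution satisfies
\[
\|x^+-x^*\|\le\frac{2L\rho^3}{6\mu-3L\rho^2}.
\]
The iteration therefore converges cubically from every point at distance less than $\sqrt{6\mu/(5L)}$ from $x^*$.
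\end{theorem}
\begin{proof}
Put $z=x^*-x$ and $\sigma=L\rho^2/6<\mu/5$. By \eqref{eq:curv}, $\nabla^2\Phi(z)\succ0$. The identity
\[
\Phi(s)-\Phi(z)=\nabla\Phi(z)^\top(s-z)+\big(\tfrac13\nabla^2\Phi(z)+\tfrac16\nabla^2\Phi(s)\big)[s-z]^2
\]
shows that $\Phi$ is coercive on the closed convex feasible set, so a solution $s$ exists. Optimality gives $\nabla\Phi(s)^\top(z-s)\ge0$, and hence $K(z,s)\ge0$. By antisymmetry, $K(s,z)\le0$.

Apply \eqref{eq:kernel} with $y=s$ and $\|s\|\le\|s-z\|+\rho$. This gives $(\mu-3\sigma)\|s-z\|\le2\sigma\rho$, which is the stated bound. The factor $2\sigma/(\mu-3\sigma)$ is below $1$ and decreases as $\rho$ decreases, so the argument can be repeated.
\end{proof}

\begin{remark}[Monotone methods and UTON]\label{rem:others}
Let $f(t)=\mu t^2/2+Mt^3/6+Lt^4/24$ with $M^2>4L\mu>0$. Then $x^*=0$, and $|f'''|\le5M$ on $[-4r_*,4r_*]$. Since $f(-4\mu/M)<f(0)$, no monotone method converges to $0$ from $-4\mu/M$. At $x_0=\rho:=(3\mu^2/(LM))^{1/3}$, the derivative of the cubic model is
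\[
\tfrac12(M+L\rho)t^2+(\mu-\tfrac12L\rho^2)t+\tfrac16L\rho^3.
\]
Its discriminant is negative, so the UTON step is undefined. To reach the radius $\sqrt{\mu/L}$, a method must allow $f$ to increase and must be able to move when the model has no local minimizer.
\end{remark}

\section{Evaluation Complexity of Second-Order Methods}\label{sec:second}
We say that a method \emph{halves the distance} if its output satisfies $\|\hat x-x^*\|\le r/2$.

\begin{theorem}[Second-order complexity]\label{thm:second}
Let $\theta<1$ and $\kappa\ge1$, and consider the functions that satisfy Assumptions~\ref{ass:1} and~\ref{ass:2}.
\begin{enumerate}
\item[(a)] A deterministic second-order method finds a point within $\epsilon\le r/2$ of $x^*$ in
\[
O\big(\kappa^2/(1-\theta)^2\big)+\log_2\log_2(r/\epsilon)
\]
evaluations. Another halves the distance in $O(n/(1-\theta))$ evaluations.
\item[(b)] Let $k$ be an integer with $2\le k\le\min\{n-1,\kappa^2/900\}$. Every deterministic second-order method that makes at most $k/2$ evaluations fails to halve the distance on some instance.
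\item[(c)] Let $k$ be an integer with $2\le k\le\kappa^2/900$. There is a dimension $n=n(k)$ in which every randomized second-order method that makes at most $k/2$ evaluations fails to halve the distance, with probability at least $0.9$, on some instance.
\end{enumerate}
The instances in (b) and (c) are cubic polynomials with $\nabla^2f(x_0)\succeq4\mu I$.
\end{theorem}

At least one evaluation is always necessary. For fixed $\theta<1$, the cost of halving the distance is therefore $\Theta(\min\{n,\kappa^2\})$ for deterministic methods, and its supremum over $n$ is $\Theta(\kappa^2)$ for randomized methods.

On the hard instances the cubic Taylor model equals $f$. ALMTON with curvature floor $c\le4\mu$ therefore takes $x^*$ as its first trial point. The model-decrease identity of \cite{cai} gives $f(x_0)-f(x^*)\ge(c/6)\|x^*-x_0\|^2$, so this point is accepted.

The proof has three parts.
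\begin{itemize}
\item[] \textbf{Part 1. Upper bounds:} every two evaluations produce a cut of depth proportional to $\mu/M$ (Section~\ref{sec:upper}).
\item[] \textbf{Part 2. Deterministic lower bound:} a direct sum of $k$ cubics is revealed one summand at a time (Section~\ref{sec:det}).
\item[] \textbf{Part 3. Randomized lower bound:} the same holds for random queries when the summands have very different dimensions and are masked by small Gaussian cubics (Section~\ref{sec:rand}).
\end{itemize}

\subsection{Upper bounds}\label{sec:upper}
The second case of the next proof is a hyperplane projection step in the style of Solodov and Svaiter \cite{ss}.

\begin{proof}[Proof of Theorem~\ref{thm:second}(a)]
Take $\sigma$ and $\delta$ from \eqref{eq:params} and put $h=\delta/(16M)$. Since $\kappa\ge1$, we have $h/r\le\delta/(16\mu)$. We maintain a point $x$ such that $z=x^*-x$ has norm at most $r$. Each round makes two evaluations. It finds either a half-space that contains $z$ and has distance at least $h/2$ from the origin, or a point within $\mu/(4M)$ of $x^*$.

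\textbf{Case 1: $\lambda_{\min}(H)\le\delta/2-\sigma$.} Let $v$ be a corresponding unit eigenvector. By \eqref{eq:curv}, $T[v,v,z]\ge\delta/2$. Choose $\tau\in(0,r]$ with $L\tau r\le\delta/2$, and put $w=(\nabla^2f(x+\tau v)-H)v/\tau$. Then $\|w\|\le M$ and $\|w-T[v,v]\|\le L\tau/2$. Hence $w^\top z\ge\delta/4$. This half-space has distance at least $\delta/(4M)\ge h/2$ from the origin.

\textbf{Case 2: $\lambda_{\min}(H)>\delta/2-\sigma$.} Now $A:=H+(\mu-\sigma)I\succeq\frac32\delta I$. Let $s$ minimize $g^\top s+\frac12A[s]^2$ over $\|s\|\le h$. Then $g+Hs=-\lambda s$ for some $\lambda\ge\mu-\sigma\ge\delta$, with $\lambda=\mu-\sigma$ if $\|s\|<h$. The gradient $g'=\nabla f(x+s)$ satisfies
\[
\|g'+\lambda s\|\le M\|s\|^2/2\le\lambda\|s\|/32.
\]
Apply \eqref{eq:kernel} at the base point $x+s$, with $y=0$ and with $\sigma'=\sigma(1+h/r)^2\le\sigma+3\delta/32$ in place of $\sigma$. Since $\nabla^2f(x+s)\succeq H-(\delta/16)I$, we obtain
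\[
-2g'^\top(z-s)\ge\big(\nabla^2f(x+s)+(\mu-\sigma')I\big)[z-s]^2\ge\delta\|z-s\|^2.
\]
If $\|s\|=h$, use the half-space $\{y:g'^\top(y-s)\le0\}$. Its distance from the origin is $-g'^\top s/\|g'\|\ge31h/33$. If $\|s\|<h$, then $\|g'\|\le2\mu h$, and so $\|z-s\|\le4\mu h/\delta=\mu/(4M)$.

When a half-space is found, add its minimum-norm point to $x$. This reduces $\|z\|^2$ by at least $h^2/4$, so it happens at most $4r^2/h^2=1024\kappa^2/(1-\theta)^2$ times. Afterwards we have a point within $\mu/(4M)$ of $x^*$. From there, the errors $e_j$ of Newton's method satisfy $e_{j+1}\le Me_j^2/(2(\mu-Me_j))\le(M/\mu)e_j^2$. Thus $e_j\le4^{-2^j}r$, which proves the first bound.

For the second bound, choose $L'>L$ with $L'r^2/(3\mu)=(1+\theta)/2$, and run ETON with $L'$. At iteration $j$, finite differences of $n+1$ Hessians give a symmetric tensor $\tilde T$ with $\|\tilde T-T\|\le(L'-L)r_j/6$. Replacing $T$ by $\tilde T$ changes the left side of \eqref{eq:curv} by $(\tilde T-T)[z]$ and that of \eqref{eq:kernel} by $(\tilde T-T)[y,y-z,z]$. Both inequalities therefore hold for $\tilde T$ with $\sigma=L'r_j^2/6$. The proof of Theorem~\ref{thm:eton} applies unchanged.
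\end{proof}

\subsection{Hard cubics and the deterministic lower bound}\label{sec:det}
For a homogeneous cubic $C$, write $\|C\|=\|\nabla^3C\|$, and call $\nabla^2C(x)=\nabla^3C[x]$ the \emph{slice} of $C$ at $x$. The slice is linear in $x$, and it determines $C(x)$ and $\nabla C(x)$.

Let $E$ be a subspace and $e\in E$ a unit vector. The \emph{block} on $E$ with axis $e$ is the cubic
\[
\chi(x)=t^3/3+t\|w\|^2,
\]
where $te+w$, with $w\perp e$, is the projection of $x$ on $E$. A \emph{$k$-block form} $C_0$ is a sum of $k$ blocks on orthogonal subspaces that span the whole space. Its \emph{center} $u$ is the sum of the axes. Direct computation gives
\begin{equation}\label{eq:block}
\|u\|^2=k,\qquad\nabla C_0(u)=u,\qquad\nabla^2C_0(u)=2I,\qquad\|C_0\|\le2\sqrt2.
\end{equation}
The last bound follows from $|\chi(x)|\le(\sqrt2/3)\|te+w\|^3$. Given a homogeneous cubic $C$ on $\R^{n-1}$, define
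\begin{equation}\label{eq:P}
P_C(\zeta,x)=C(x)-\tfrac12\|x\|^2+\zeta(\|x\|^2-k)+\tfrac12(8k+1)\zeta^2,\qquad(\zeta,x)\in\R\times\R^{n-1}.
\end{equation}

\begin{lemma}[Minimizer of the hard cubic]\label{lem:hard}
Let $k\ge2$, and let $\|C-C_0\|\le1/(100k)$ for a $k$-block form $C_0$ with center $u$. Then $\|\nabla^3P_C\|\le6$ and $\nabla^2P_C(1,0)\succeq I$. Moreover, $P_C$ has a $\frac14$-minimizer within $1/50$ of $(0,u)$, and hence within $\frac54\sqrt k$ of $(1,0)$.
\end{lemma}
\begin{proof}
The cubic $\zeta\|x\|^2$ has norm $4/\sqrt3$, so \eqref{eq:block} gives the first bound. The Hessian at $(1,0)$ is $\operatorname{diag}(8k+1,I)$. For $C=C_0$, the point $(0,u)$ is stationary, with Hessian
\[
\begin{bmatrix}8k+1&2u^\top\\2u&I\end{bmatrix}\succeq\tfrac12I.
\]
For general $C$, the gradient there has norm at most $1/200$, and the Hessian changes by at most $1/100$. Hence $\nabla^2P_C\succeq\frac14I$ on the ball of radius $1/48$ about $(0,u)$. The minimizer over this ball lies within $4/200=1/50$ of $(0,u)$, so it is interior. Finally, $\sqrt{k+1}+1/50\le\frac54\sqrt k$ for $k\ge2$.
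\end{proof}

Put $\alpha=r/(\frac54\sqrt k)$ and
\[
f(y)=4\mu\alpha^2P_C\big((1,0)+(y-x_0)/\alpha\big).
\]
Then $\nabla^2f(x_0)\succeq4\mu I$, and $\|\nabla^3f\|\le30\sqrt k\,\mu/r\le M$ when $k\le\kappa^2/900$. So $f$ satisfies Assumptions~\ref{ass:1} and~\ref{ass:2} for every $L\ge0$. Each second-order evaluation of $f$ can be computed from one slice of $C$. Set
\[
m:=\lfloor k/2\rfloor,\qquad\rho:=\sqrt{k-m}\ge\sqrt{k/2}.
\]
Since $0.95\rho-1/50>\frac58\sqrt k$, it suffices to show that a method that sees $m$ slices of $C$ outputs a vector at distance at least $0.95\rho$ from $u$.

\begin{proof}[Proof of Theorem~\ref{thm:second}(b)]
We use a resisting oracle \cite{ny}. At the $j$th query $x_j$, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ such that $x_j\in\spn\{e_1,\dots,e_j\}$. Answer with the slice of $\sum_{i\le j}(e_i^\top x)^3/3$ at $x_j$.

After $m$ queries, take any $(k-m)$-block form $C'$ on $\{e_1,\dots,e_m\}^\perp$, and let $u'$ be its center. Both cubics $\sum_{i\le m}(e_i^\top x)^3/3\pm C'(x)$ are $k$-block forms that agree with all the answers. Their centers $\sum_ie_i\pm u'$ are $2\rho$ apart, so the output is at distance at least $\rho$ from one of them.
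\end{proof}

\subsection{The randomized lower bound}\label{sec:rand}
A random rotation of the preceding instance is not hard, because the slice of $\sum_i(e_i^\top x)^3$ at a generic point has every $e_i$ as an eigenvector. We instead make each block far larger than all subsequent blocks together, and we add a small Gaussian cubic at each level. The argument is a form of round elimination \cite{mnsw}. Gaussian masking was used for matrix--vector query lower bounds in \cite{ser}.

We need the following lemma, proved in Appendix~\ref{app:mask}. It is related to the contiguity of weakly spiked random matrices \cite{pwbm}. A symmetric matrix or tensor is \emph{standard Gaussian} if it is so with respect to the Frobenius inner product.

\begin{lemma}[Gaussian masking]\label{lem:mask}
Fix $a$, $d$ and $R_0$. Let $\Xi\in\R^{N\times d}$, the symmetric matrices $Z_1,\dots,Z_a\in\R^{N\times N}$, and the vectors $z_1,\dots,z_a\in\R^N$ be independent and standard Gaussian. For symmetric $B_i\in\R^{d\times d}$ and $\beta_i\in\R^d$ of norm at most $R_0$, put
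\[
A_i=Z_i+\Xi B_i\Xi^\top/N,\qquad y_i=z_i+\Xi\beta_i/\sqrt N.
\]
Let $\bar x=\bar x(A,y)$ be a unit vector in $\R^N$. The total variation distance between the laws of $\Xi^\top\bar x$ under the parameters $(B,\beta)$ and $(0,\beta)$ tends to zero as $N\to\infty$. The convergence is uniform in $B$, $\beta$ and the measurable map $\bar x$.
\end{lemma}

Let $(C,u)$ be a random pair consisting of a homogeneous cubic and a vector. An \emph{$(a,b)$-strategy} first chooses $a$ vectors using only private randomness, and sees their slices. It then chooses $b$ further vectors one at a time, seeing each slice before choosing the next vector. Let $S$ be the span of all $a+b$ vectors, and define
\[
D_{a,b}(C,u):=\inf\ \E\min\{\rho,\dist(u,S)\},
\]
where the infimum is over $(a,b)$-strategies. The next lemma shows that one additional block neutralizes one adaptive step.

\begin{lemma}[Round elimination]\label{lem:round}
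Let $(C,u)$ be a random pair on $\R^d$, and let $a\ge1$, $b\ge0$ and $\eta>0$. There is a random pair $(C^+,u^+)$, in a larger dimension, with the following properties.
\begin{enumerate}
\item[(i)] Up to an isometry, $u^+=e\oplus u$ and, with probability at least $1-\eta$, $\|C^+-\chi\oplus C\|\le\eta$. Here $\chi$ is a block with axis $e$.
\item[(ii)] $D_{a,b+1}(C^+,u^+)\ge D_{a+1,b}(C,u)-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We let a parameter $N$ tend to infinity. All limits below are uniform over strategies.

\textbf{Step 1: Construction.} Let $U\in\R^{N\times d}$ have independent $\mathcal N(0,1/N)$ entries. Let $G$ be a standard Gaussian symmetric third-order tensor on $\R^{1+N}$, and let $O$ be a Haar orthogonal matrix of order $1+N$. Take $U$, $G$, $O$ and $(C,u)$ independent.

For $x=(t,w)\in\R\times\R^N$, put $\pi x=U^\top w$. With $\gamma=\eta/16$, define
\[
\tilde C(x)=\frac{t^3}3+t\big(\|w\|^2-\|\pi x\|^2\big)+C(\pi x)+\frac{\gamma}{6\sqrt N}G[x]^3.
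\]
Let $e=(1,0)$, let $\bar U=U(U^\top U)^{-1/2}$, and let $\tilde u=(1,\bar Uu)$. Set $C^+(x)=\tilde C(Ox)$ and $u^+=O^\top\tilde u$.

If we replace $U$ by $\bar U$ and delete $G$, then $\tilde C$ becomes the direct sum of a block with axis $e$ and a copy of $C$. We have $\|U-\bar U\|\to0$ in probability. Also, $G[x,y,z]$ has variance at most $1$ for unit vectors $x,y,z$. A union bound over a $\frac16$-net of at most $13^{N+1}$ points in each argument gives $\|G\|\le8\sqrt N$ with probability tending to one. This proves (i) for large $N$.

\textbf{Step 2: The projected queries.} Fix an $(a,b+1)$-strategy for $C^+$, and regard its queries as queries to $\tilde C$. Let $\omega$ consist of its private randomness and $O$. We may assume that its first $a$ vectors $v_1,\dots,v_a$ are orthonormal. They are functions of $\omega$, and their span $V$ is a uniformly random subspace.

Let $W=V+\spn\{e\}$. Choose a unit vector $\bar x\perp W$ such that the next query lies in $W+\spn\{\bar x\}$. This vector is a function of $\omega$ and of the first $a$ answers. Put
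\[
q_i=\sqrt N\,\pi v_i\quad(i\le a),\qquad q_{a+1}=\sqrt N\,\pi\bar x,\qquad q=(q_1,\dots,q_{a+1}).
\]
Since $\pi e=0$, the map $\pi$ sends the first $a+1$ queries into the span of $q$. We claim that
\begin{equation}\label{eq:claim}
\text{the law of $(C,u,q)$ is within $o(1)$, in total variation, of }\operatorname{law}(C,u)\otimes\nu
\end{equation}
for some probability measure $\nu$.

\textbf{Step 3: Proof of \eqref{eq:claim}.} Put $Jx=(e^\top x,\pi x)$ and $\tau_i=\sqrt N\,e^\top v_i$. The vectors $\sqrt N\,Jv_i=(\tau_i,q_i)$ are bounded in probability. Let $e'$ be the normalized component of $e$ orthogonal to $V$. Then $Je'\to(1,0)$ in probability. On $W^\perp\cong\R^{N-a}$, we have $Jw=(0,\Xi^\top w/\sqrt N)$, where $\Xi$ is standard Gaussian and independent of $(\omega,C,u,q_1,\dots,q_a,G)$.

Let $\mathcal S$ be the third derivative of $(t,y)\mapsto C(y)-t\|y\|^2$. Subtract the known part $t^3/3+t\|w\|^2$ from $\tilde C$ and rescale. The first $a$ answers then consist of the entries of
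\[
G+\gamma^{-1}\sqrt N\,\mathcal S[J\cdot,J\cdot,J\cdot]
\]
that have at least one index in $V$. Use an orthonormal basis, depending only on $\omega$, that is adapted to $V\oplus\spn\{e'\}\oplus W^\perp$. In this basis the entries of $G$ are independent up to symmetry. The observed entries fall into three groups.
\begin{itemize}
\item The entries indexed by $(v_i,W^\perp,W^\perp)$ form $3^{-1/2}$ times a standard Gaussian symmetric matrix, plus the signal $\Xi(\nabla^2C(q_i)-2\tau_iI)\Xi^\top/(\gamma N)$.
\item The entries indexed by $(v_i,e',W^\perp)$ form $6^{-1/2}$ times a standard Gaussian vector, plus the signal $\Xi(-2q_i+\varepsilon_i)/(\gamma\sqrt N)$, where $\varepsilon_i\to0$ in probability.
\item Every remaining entry has two indices in $V$, or is indexed by $(v_i,e',e')$. The signal on this group tends to zero in Frobenius norm, in probability. For the first kind, this holds because $J$ has bounded Frobenius norm and each $Jv_i$ is of order $N^{-1/2}$. For the second kind, it holds because $\mathcal S[\cdot,(1,0),(1,0)]=0$.
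\end{itemize}
Delete the $\varepsilon_i$ and the signal in the third group. Conditionally on $(\omega,C,u,U)$, this shifts a standard Gaussian vector by an amount that tends to zero in probability. The joint law of $(\omega,C,u,U)$ and the answers therefore changes by $o(1)$ in total variation.

In the modified model, condition on $\omega$, $(C,u)$, $q_1,\dots,q_a$ and the noise in the third group. After scaling, the first two groups have the form in Lemma~\ref{lem:mask}, in dimension $N-a$, and $q_{a+1}=\Xi^\top\bar x$. The parameters $B_i$ and $\beta_i$ are bounded in probability, and only the $B_i$ involve $C$. By the lemma, setting $B=0$ changes the law of $(C,u,q)$ by $o(1)$. When $B=0$, the list $q$ is independent of $(C,u)$. This proves \eqref{eq:claim}.

\textbf{Step 4: Simulation.} Let $\Omega=(\omega,U,G)$, which is independent of $(C,u)$. Reveal in turn the vectors $q_1,\dots,q_a$, the slices of $C$ at these vectors, the vector $q_{a+1}$, and the slice of $C$ at $q_{a+1}$. Given the preceding items, each item is a function of $\Omega$ alone or of $C$ alone. Thus $\Omega$ and $(C,u)$ remain conditionally independent at each stage. Consequently, the conditional law of $\Omega$ given $(C,u,q)$ depends only on $q$ and on the slices of $C$ at $q$.

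Define an $(a+1,b)$-strategy for $(C,u)$ as follows. Draw $q$ from $\nu$ and query it. Draw $\Omega$ from the conditional law just described. Then simulate the last $b$ steps of the given strategy, answering its query $x$ by means of the slice of $C$ at $\pi x$. By \eqref{eq:claim}, the resulting law of $(C,u,q,\Omega)$ is within $o(1)$ of the true law.

Under the true law, let $S$ be the span of the queries to $\tilde C$. The span $S'$ of the queries to $C$ contains $\pi S$, so
\[
\dist(u,S')\le\|\pi\tilde u-u\|+\|U\|\dist(\tilde u,S).
\]
Here $\pi\tilde u=(U^\top U)^{1/2}u\to u$ and $\|U\|\to1$ in probability. Truncating at $\rho$ and taking expectations gives
\[
D_{a+1,b}(C,u)\le\E\min\{\rho,\dist(\tilde u,S)\}+o(1).
\]
This proves (ii) for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}(c)]
Let $\eta=1/(300k^2)$. Let $C_0$ be a uniformly rotated $(k-m)$-block form on $\R^d$, with center $u_0$. Then $\|u_0\|=\rho$. The projection of $u_0$ on an independent subspace of dimension at most $m+1$ has mean square at most $\rho^2(m+1)/d$. For large $d$, it follows that $D_{m+1,0}(C_0,u_0)\ge\rho-\eta$.

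Apply Lemma~\ref{lem:round} successively with $(a,b)=(m,0),(m-1,1),\dots,(1,m-1)$. The result is a pair $(C,u)$, in a dimension that depends only on $k$, such that
\[
D_{1,m}(C,u)\ge\rho-(m+1)\eta.
\]
With probability at least $1-m\eta$, the cubic $C$ is within $m\eta\le1/(100k)$ of a $k$-block form with center $u$. On this event Lemma~\ref{lem:hard} applies.

The $m$ queries of a method, followed by its output, form a $(1,m)$-strategy. By Markov's inequality and $\rho\ge1$, the output is closer than $0.95\rho$ to $u$ with probability at most $20(m+1)\eta$. So with probability at least $1-21k\eta\ge0.9$, the instance is admissible and the method fails. By averaging, the method fails with probability at least $0.9$ on some fixed admissible instance.
\end{proof}

\subsection{Global minimizers}
The minimizers in the hard instances are shallow: lower values of $f$ occur nearby. The next result shows that some such feature is necessary for a polynomial gap. For $L>0$, it applies to every global $\mu$-minimizer with $R=\sqrt{\mu/L}$.

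\begin{proposition}[Logarithmic cost for deep minimizers]\label{prop:deep}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $\kappa\ge1$. Suppose that $x^*$ minimizes $f$ on $B(x^*,R)$, where $LR^2\le\mu$ and $r\le R/100$. Then a deterministic second-order method finds a point within $\epsilon\le r/2$ of $x^*$ in $O(\log(2\kappa))+\log_2\log_2(r/\epsilon)$ evaluations.
\end{proposition}
\begin{proof}
Write $H_*=\nabla^2f(x^*)$ and $T_*=\nabla^3f(x^*)$. For $\|v\|=R$, the inequalities $f(x^*\pm v)\ge f(x^*)$ give
\[
|T_*[v]^3|\le3H_*[v]^2+LR^4/4\le4H_*[v]^2.
\]
For $\lambda\ge0$, put $\|v\|_\lambda^2=(H_*+\lambda I)[v]^2$ and $\ell=\max\{\lambda,\mu\}$. By homogeneity, $|T_*[v]^3|\le4\|v\|_\lambda^3/(R\sqrt\ell)$ for all $v$. Also, $\|\nabla^3f-T_*\|\le\mu/R$ on $B(x^*,R)$. Banach's theorem now gives, in the operator norm induced by $\|\cdot\|_\lambda$,
\begin{equation}\label{eq:relative}
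\|\nabla^3f\|_\lambda\le\frac5{R\sqrt\ell}\qquad\text{on }B(x^*,R).
\end{equation}

For $\lambda\ge\mu$, consider the LM step
\[
x^+=x-(\nabla^2f(x)+\lambda I)^{-1}\big(\nabla f(x)+\lambda(x-x_0)\big).
\]
With $e=x-x^*$ and $e^+=x^+-x^*$, it satisfies
\[
(\nabla^2f(x)+\lambda I)e^+=\big(\nabla^2f(x)e-\nabla f(x)\big)+\lambda(x_0-x^*).
\]
Suppose that $\|e\|_\lambda\le3r\sqrt\lambda$. By \eqref{eq:relative}, the matrix on the left dominates $0.85(H_*+\lambda I)$, and the first term on the right has dual norm at most $0.225r\sqrt\lambda$. The second term has dual norm at most $r\sqrt\lambda$. Hence $\|e^+\|_\lambda\le\frac32r\sqrt\lambda$, which implies the same hypothesis for $e^+$ and $\lambda/4$. If instead $x=x_0$ and $\lambda\ge8Mr$, the same three estimates follow from Assumption~\ref{ass:2}.

Start at $x_0$ and take one step for each $\lambda=4^j\mu$, with $j=\lceil\log_4(8\kappa)\rceil,\dots,1,0$. Afterwards $a:=5\|e\|_0/(R\sqrt\mu)\le7.5r/R\le0.075$. By \eqref{eq:relative} with $\lambda=0$, each further Newton step gives $a^+\le a^2/(2(1-a))\le a^2$. After $j$ such steps, $\|e\|\le aR/5\le\frac32r(0.075)^{2^j-1}$.
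\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
The largest radius from which convergence to a prescribed $\mu$-minimizer can be guaranteed is $\sqrt{3\mu/L}$. Third derivatives and one SDP per iteration attain it with a cubic rate, and higher derivatives cannot enlarge it. Without third derivatives, the same task costs a further $\Theta((Mr/\mu)^2)$ evaluations in the worst case over the dimension. Third-order information therefore has a provable advantage of the kind left open in \cite{cai}. The advantage is polynomial for shallow minimizers. For global minimizers it is at most logarithmic on a fixed fraction of the optimal radius.

Three limitations remain. First, as in \cite{cai}, we assume exact SDP solutions, and we report no numerical experiments. Second, the dimension in Theorem~\ref{thm:second}(c) grows very rapidly with $\kappa$; we do not know the randomized complexity when $n$ is polynomial in $\kappa$. Third, Remark~\ref{rem:others} shows that a monotone acceptance test gives up the optimal basin in the worst case. A globalization that retains this basin must therefore be nonmonotone.

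\appendix
\section{Proof of the Gaussian Masking Lemma}\label{app:mask}
\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $\mathbb P_{B,\beta}$ be the law of $(\Xi,A,y)$, and let $\E_0$ denote expectation under $\mathbb P_{0,0}$. Under $\mathbb P_{0,0}$, the matrix $\Xi$ is independent of $(A,y)$. The density of $\mathbb P_{B,\beta}$ with respect to $\mathbb P_{0,0}$ is $\Lambda_B\Gamma_\beta$, where
\begin{align*}
\log\Lambda_B&=\sum_i\Big(\frac{\langle A_i,\Xi B_i\Xi^\top\rangle}N-\frac{\|\Xi B_i\Xi^\top\|_F^2}{2N^2}\Big),&
\log\Gamma_\beta&=\sum_i\Big(\frac{y_i^\top\Xi\beta_i}{\sqrt N}-\frac{\|\Xi\beta_i\|^2}{2N}\Big).
\end{align*}
Let $\Pi$ be the orthogonal projector onto $\{\bar x,y_1,\dots,y_a\}^\perp$, and define
\begin{align*}
\log\tilde\Lambda_B&=\sum_i\Big(\frac{\langle\Pi A_i\Pi,\Xi B_i\Xi^\top\rangle}N-\frac{\|B_i\|_F^2}2\Big),&
\log\tilde\Gamma_\beta&=\sum_i\Big(\frac{y_i^\top\Xi\beta_i}{\sqrt N}-\frac{\|\beta_i\|^2}2\Big).
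\end{align*}
Let $\mathcal G$ be the event that, for all $i$ and $j$,
\[
\|A_i\|\le2\sqrt N,\quad|\Tr A_i|\le N^{3/4},\quad
\big|\langle A_i,A_j\rangle-\tfrac12N^2\mathbf 1_{i=j}\big|\le N^{3/2},\quad\|y_i\|\le2\sqrt N.
\]
Chebyshev's inequality and the classical limit $\|Z_i\|/\sqrt N\to\sqrt2$ give $\mathbb P_{0,\beta}(\mathcal G)\to1$.

Fix $(A,y)\in\mathcal G$, and let $\Xi$ be standard Gaussian. All estimates below are uniform in $(A,y)$, $B$, $\beta$ and $\bar x$. The quadratic part of $\log\Lambda_B$ is $\xi^\top\mathcal M\xi$, where $\xi=\operatorname{vec}\Xi$ and $\mathcal M=\sum_iB_i\otimes A_i/N$. On $\mathcal G$,
\[
\|\mathcal M\|=O(N^{-1/2}),\qquad\Tr\mathcal M=o(1),\qquad\|\mathcal M\|_F^2=\tfrac12\sum_i\|B_i\|_F^2+o(1).
\]
For each fixed $p>0$ and large $N$, it follows that
\begin{equation}\label{eq:mgf}
\E\exp(p\,\xi^\top\mathcal M\xi)=\det(I-2p\mathcal M)^{-1/2}=\exp\Big(\frac{p^2}2\sum_i\|B_i\|_F^2+o(1)\Big).
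\end{equation}
The corresponding matrix for $\tilde\Lambda_B$ differs from $\mathcal M$ by a matrix of bounded rank and norm $O(N^{-1/2})$. It therefore also satisfies \eqref{eq:mgf}. Taking $p=1$ gives $\E\tilde\Lambda_B=1+o(1)$.

The same rank and norm bounds, together with $\Xi^\top\Xi/N\to I$, show that $\log(\Lambda_B\Gamma_\beta)-\log(\tilde\Lambda_B\tilde\Gamma_\beta)\to0$ in probability. By \eqref{eq:mgf} and $\|y_i\|\le2\sqrt N$, each of the four factors has a bounded fourth moment. Hence
\[
\E\big|\Lambda_B\Gamma_\beta-\tilde\Lambda_B\tilde\Gamma_\beta\big|\to0.
\]
The factor $\tilde\Lambda_B$ depends only on $\Pi\Xi$, whereas $\tilde\Gamma_\beta$ and $\Xi^\top\bar x$ depend only on $(I-\Pi)\Xi$. These two matrices are independent. For every measurable $\varphi$ with $|\varphi|\le1$, integration over $(A,y)$ now gives
\[
\E_0\big[\mathbf 1_{\mathcal G}\,\Lambda_B\Gamma_\beta\,\varphi(\Xi^\top\bar x)\big]
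=\E_0\big[\mathbf 1_{\mathcal G}\,\tilde\Gamma_\beta\,\varphi(\Xi^\top\bar x)\big]+o(1).
\]
The expectation on the right does not involve $B$. Taking $\varphi=1$ shows that $\mathbb P_{B,\beta}(\mathcal G)=\mathbb P_{0,\beta}(\mathcal G)+o(1)\to1$. Consequently, the means of $\varphi(\Xi^\top\bar x)$ under $\mathbb P_{B,\beta}$ and $\mathbb P_{0,\beta}$ differ by $o(1)$, uniformly in $\varphi$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{acz} A.~A. Ahmadi, A.~Chaudhry, and J.~Zhang, \emph{Higher-order Newton methods with polynomial work per iteration}, Adv. Math., 452 (2024).
\bibitem{az} A.~A. Ahmadi and J.~Zhang, \emph{Complexity aspects of local minima and related notions}, Adv. Math., 397 (2022).
\bibitem{banach} S.~Banach, \emph{\"Uber homogene Polynome in $(L^2)$}, Studia Math., 7 (1938).
\bibitem{birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint, \emph{Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models}, Math. Program., 163 (2017).
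\bibitem{cai} Y.~Cai, W.~Zhu, C.~Cartis, and G.~Zardini, \emph{A globally convergent third-order Newton method via unified semidefinite programming subproblems}, arXiv:2603.09682, 2026.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{dn} N.~Doikov and Yu.~Nesterov, \emph{Local convergence of tensor methods}, Math. Program., 193 (2022).
\bibitem{ebt} Y.~C. Eldar, A.~Beck, and M.~Teboulle, \emph{A minimax Chebyshev estimator for bounded error estimation}, IEEE Trans. Signal Process., 56 (2008).
\bibitem{hz} C.~He and S.~Zhang, \emph{Proximal point Newton methods for nonconvex optimization}, arXiv:2610.36256, 2026.
\bibitem{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson, \emph{On data structures and asymmetric communication complexity}, J. Comput. System Sci., 57 (1998).
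\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{nesterov} Yu.~Nesterov, \emph{Superfast second-order methods for unconstrained convex optimization}, J. Optim. Theory Appl., 191 (2021).
\bibitem{pwbm} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra, \emph{Optimality and sub-optimality of PCA I: Spiked random matrix models}, Ann. Statist., 46 (2018).
\bibitem{sz} O.~Silina and J.~Zhang, \emph{An unregularized third order Newton method}, arXiv:2209.10051, 2022. Later version: J.~Zhang, \emph{Third-order Newton methods with semidefinite programming}.
\bibitem{ser} M.~Simchowitz, A.~El~Alaoui, and B.~Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, in Proc. STOC, 2018.
\bibitem{ss} M.~V. Solodov and B.~F. Svaiter, \emph{A hybrid projection-proximal point algorithm}, J. Convex Anal., 6 (1999).
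\bibitem{tvdk} L.~ter Voert and E.~de Klerk, \emph{Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang}, arXiv:2609.01001, 2026.
\bibitem{tw79} J.~F. Traub and H.~Wo\'zniakowski, \emph{Convergence and complexity of Newton iteration for operator equations}, J. ACM, 26 (1979).
\bibitem{tw80} J.~F. Traub and H.~Wo\'zniakowski, \emph{Optimal radius of convergence of interpolatory iterations for operator equations}, Aequationes Math., 21 (1980).
\bibitem{welzel} K.~Welzel, Y.~Liu, R.~A. Hauser, and C.~Cartis, \emph{Local convergence of adaptively regularized tensor methods}, preprint, 2025.
\bibitem{zhang} J.~Zhang, \emph{Interior point methods for local cubic minimization}, arXiv:2612.10586, 2026.
\end{thebibliography}
\end{document}
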